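# Polynomial-Time Exactly Safe Opponent Exploitation in Succinct Games Is Possible If and Only If PSPACE = ZPP

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a repeated zero-sum game is safe if its expected payoff never falls below the game value. We ask whether safe exploitation remains hard after the game has been solved. Our games are described by circuits, each hand is revealed when it ends, and the agent is given the value, an optimal strategy and a candidate exploit. We prove that a polynomial-time agent can be safe against all opponents, and profit from the exploit against clearly weak ones, if and only if PSPACE = ZPP. The obstacle is computational: in polynomial space, a safe agent exploits after a delay that does not depend on the size of the game. We also determine what a small expected shortfall ε buys. In games of value $v$, against fixed opponents who concede at least $\mu>v$ to both given strategies, realized payoffs suffice for a delay of $\ln(1/\varepsilon)/\mathrm{kl}(\mu,v)+O(1)$ hands. If one-way permutations exist, this is optimal in the worst case for polynomial-time agents, up to the additive constant.

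**Keywords:** Safety, Exploitation, Game Theory, Computational Complexity

## 1 Introduction

An agent can deviate from equilibrium safely if it stakes only what the opponent's mistakes have already given it. Risk What You've Won in Expectation (RWYWE) [4] keeps a pessimistic account of these gifts. Risk What You've Won (RWYW) counts realized winnings instead, which is cheap but treats good luck as a gift. A recent paper [3] proves that RWYW is asymptotically safe. It also shows that RWYWE slows down as games grow, and concludes that exact safety rules out useful exploitation in large games.

That conclusion rests on one algorithm, and a better one might avoid both the pessimism and the expense. We therefore give an arbitrary agent everything RWYW needs, free of charge and free of error: an optimal baseline, the game value and an exploit. We then let it win steadily against a weak opponent. *Can it ever be sure enough that its winnings are not luck?*

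We obtain three answers for games described by circuits, with payoffs in $[0,1]$ and hands revealed after play.

1. **In polynomial time it can do so in every game exactly when PSPACE = ZPP** (Theorem 4.2). Hardness holds in perfect-information games with chance where the agent makes one binary decision and the opponent concedes every hand. It holds even if the agent needs to gain only one unit over its baseline in polynomially many hands. If unlimited offline training may produce a blueprint of polynomial size, the condition becomes PSPACE ⊆ P/poly.

2. **In polynomial space it can do so quickly** (Theorem 5.3). Suppose a fixed opponent gives the baseline a surplus $g>0$ and the exploit a surplus $g'>0$. Then a safe agent plays the exploit in all but $6/(gg')$ hands in expectation. The size-dependent delay in [3] is therefore a feature of RWYWE's accounting.

3. **With shortfall ε, the best polynomial-time delay is $\ln(1/\varepsilon)/\mathrm{kl}(\mu,v)+O(1)$** (Theorem 6.1). Here $v$ is the value, the opponent concedes at least μ to both strategies, and the constant depends only on $v$ and μ. The upper bound uses payoffs alone. The lower bound assumes one-way permutations and covers agents that analyze entire hands.

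## 2 Related Work

McCracken and Bowling [15] introduced budgeted deviations from equilibrium. Ganzfried and Sandholm [4] defined the safety notion we use, and Jeary and Turrini [11] extended it to imperfect baselines. Müller et al. [16] combine constant shortfall with $\tilde O(\sqrt T)$ regret when the baseline has full support. Li and Huang [14] and Guo [9] enforce a per-hand loss budget through full-tree best responses and sequence-form programs, respectively. These methods work with explicitly represented games. We know of no earlier computational lower bound that covers all safe agents once the solution of the game is supplied.

Evaluating a game against chance is PSPACE-hard [18], but this only shows that particular updates, such as that of RWYWE, are expensive. A safe agent need not evaluate any position. In computational separations for reinforcement learning, such as [8], the difficulty is finding a good policy. Here the good policy is part of the input.

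Our reduction turns a safe exploiter into a test that excludes one joint answer to a list of hard questions. This resembles membership comparison, which is known to yield small circuits [2]. We then use Levin's proof of the XOR lemma (see [7]) and the bootstrapping of Impagliazzo and Wigderson [10] and Trevisan and Vadhan [20]. Using one test first to learn and then to remove error follows the pattern of Allender et al. [1]. The new step is the connection between such tests and safety.

Our algorithms also use known ingredients. The gift credit is an advantage-sum estimator [21], evaluated with best-response values. The payoff-only credit is Kelly betting [12], as used in parameter-free learning [17] and in testing for deviations from equilibrium [5]. The matching lower bound combines a change of measure [13] with computational indistinguishability.

## 3 Background

A *succinct game* has a fixed schedule of binary moves, each made by the agent, the opponent or a fair coin. Circuits specify what each player observes and the agent's payoff $u(z)\in[0,1]$, a dyadic rational, for each complete hand $z$. The game is zero-sum with perfect recall. Hands that end early are padded with dummy moves. We write $u(x,y)$ for the expected payoff of strategy $x$ against $y$.

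An *instance* $(G,v,x,b)$ consists of a succinct game, its value $v$, an optimal *baseline* $x$ and an arbitrary *exploit* $b$. Thus $\min_y u(x,y)=v$. Both strategies are circuits that output dyadic move probabilities. The length of the instance is $n$. The game is repeated, hand $t$ pays $u_t$, and each hand is revealed when it ends. An opponent is *fixed* if it uses the same strategy independently in every hand.

### 3.1 Safety

An agent is *ε-safe* if, for every instance, opponent and horizon $T$,

$$\mathbf E\sum_{t=1}^T (u_t-v)\ge-\varepsilon .$$

The opponent may be adaptive and computationally unbounded. *Safe* means 0-safe, as in [3, 4].

If an agent chooses between $x$ and $b$ in each hand, its *delay* against an opponent is the expected total number of hands in which it plays $x$ during an infinite match.

### 3.2 Results We Use

ZPP is the class of problems solvable without error in expected polynomial time. It satisfies ZPP ⊆ BPP ⊆ PSPACE. We use three published results.

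**Interactive proofs [19].** Every language in PSPACE has a polynomial-time public-coin interactive proof. For a member, some prover is accepted with probability 1. For a non-member, every prover is accepted with probability at most 1/2.

**A structured complete problem [20].** There are a PSPACE-complete Boolean function $f$ and an integer $c\ge1$ with two properties at all large lengths ℓ.

- *Downward self-reducibility:* $f$ is computable on length ℓ in polynomial time, given an oracle for shorter lengths.
- *Self-correction:* given any oracle that differs from $f$ on at most an $\ell^{-c}$ fraction of $\{0,1\}^\ell$, a randomized polynomial-time algorithm computes $f$ on each input of length ℓ with probability at least 2/3.

**Hard-core bits [6].** If φ is a one-way permutation and $s,r$ are uniform in $\{0,1\}^\ell$, then the two distributions $(\varphi(s),r,\langle s,r\rangle\oplus i)$, for $i\in\{0,1\}$, are computationally indistinguishable.

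## 4 Efficient Safety

An agent is *efficient* if it is a randomized algorithm that spends time polynomial in $n+t$ on hand $t$. An efficient agent *with a blueprint* also receives a string of length polynomial in $n$ that may depend arbitrarily on the instance. This models, for example, a network produced by unlimited offline training.

Always playing $x$ is efficient and safe, so we must demand some exploitation. We demand very little. An agent is an *exploiter* if there is a polynomial $N:\mathbb N\to\mathbb N$ such that

$$\mathbf E\sum_{t=1}^{N(n)}u_t\ \ge\ N(n)\,u(x,y)+1$$

for every instance and every fixed $y$ with $u(x,y)\ge v+\frac14$ and $u(b,y)\ge u(x,y)+\frac14$.

### 4.1 An Opponent Who Always Concedes

Consider sets $S_\alpha\subseteq\{0,1\}^{m}$ indexed by strings α, where $m=m(\alpha)$ is polynomially bounded and computable in polynomial time. Call the family *balanced* if each $S_\alpha$ contains exactly half of the strings and $\{(\alpha,r):r\in S_\alpha\}$ is in PSPACE.

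For such a family, define a perfect-information game $G_\alpha$. The agent's only move is to choose Baseline ($x$) or Gamble ($b$).

- After Gamble, the opponent either punishes, for payoff 0, or yields, for payoff 1.
- After Baseline, the opponent either settles, for payoff 1/4, or plays on.
- If it plays on, chance draws a uniform challenge $r\in\{0,1\}^m$. The opponent may then concede, for payoff 1/2, or attempt an interactive proof that $r\in S_\alpha$. Chance supplies the verifier's coins. The payoff is 0 if the proof is accepted and 1 otherwise.

A challenge in $S_\alpha$ is worth 0. Any other challenge is worth exactly 1/2, since an attempted proof costs at least as much as conceding. Playing on is thus worth exactly 1/4. So $v=1/4$, Baseline is optimal, and settling and punishing is an optimal strategy for the opponent. The instance can be written down in polynomial time from α.

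The *conceder* yields to Gamble, and otherwise plays on and concedes. Against it, Baseline earns 1/2 and Gamble earns 1. Half of its concessions are mistakes, and the agent knows this. Nevertheless, any particular run of concessions might come from a perfect player who was dealt hopeless challenges. A safe agent has to exclude that possibility before it gambles.

**Lemma 4.1.** *Suppose an efficient safe exploiter exists. For every balanced family there are a polynomially bounded, polynomial-time computable $N=N(\alpha)$ and a randomized polynomial-time test $D(\alpha,r_1,\dots,r_N)$ such that:*

1. *$D$ accepts independent uniform challenges with probability at least $2/N$;*
2. *$D$ never accepts if every $r_i$ lies outside $S_\alpha$.*

*Proof.* Let $N$ be the exploiter's horizon on $G_\alpha$. The test simulates $N$ hands against the conceder, using $r_i$ as the challenge in hand $i$. It accepts as soon as the agent gambles, and rejects if this never happens.

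Against the conceder, the total payoff is $N/2$ plus half the number of gambles. An exploiter therefore makes at least two gambles in expectation. It makes at most $N$, which proves (1).

For (2), let $y^\circ$ punish Gamble, play on after Baseline, prove every challenge in $S_\alpha$ with certainty, and concede the others exactly as the conceder does. Against $y^\circ$, Baseline earns $v$ in expectation and Gamble earns 0. A safe agent therefore gambles with probability zero. But any run of the simulation with all $r_i\notin S_\alpha$ has positive probability against $y^\circ$. No such run can contain a gamble. □

### 4.2 The Complexity of Safe Exploitation

We can now state the main result.

**Theorem 4.2.** *For succinct games with revealed hands, the following are equivalent.*

*(a) There is an efficient safe exploiter.*

*(b) There is an efficient safe agent, playing only $x$ and $b$, whose delay is at most $12/(gg')$ against every fixed $y$ with $g=u(x,y)-v>0$ and $g'=u(b,y)-v>0$.*

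*(c) PSPACE = ZPP.*

*For agents with a blueprint, the same equivalence holds with (c) replaced by PSPACE ⊆ P/poly.*

We prove (a) ⇒ (c) here and the other implications in Sec. 5.3. The proof uses only the games $G_\alpha$. In these games an optimal opponent strategy and the conceder both have trivial descriptions, so supplying them to the agent does not help.

The test of Lemma 4.1 does not say which concession was a mistake, and it works only on random challenges. Even so, it gives a slight edge in predicting whether a single challenge is hopeless. We make that prediction the parity of many values of $f$, so that a slight edge is enough to learn $f$. The next lemma is the constructive XOR lemma that we need.

**Lemma 4.3.** *Let $F:\{0,1\}^\ell\to\{\pm1\}$, let $\eta,\rho\in(0,1]$, and suppose $\rho(1+\eta/8)^K>1$. Suppose that with an oracle for $F$ we can sample, in time $s$, an oracle-free circuit $h$ with values in $[-1,1]$ such that*

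$$\mathbf E\Big[h(w_1,\dots,w_K)\prod_{i=1}^K F(w_i)\Big]\ge\rho ,$$

*where the $w_i$ are uniform and independent of each other and of $h$. Then with the same oracle we can construct, with probability at least $1-2^{-q}$, an oracle-free circuit that differs from $F$ on at most a $3\eta$ fraction of inputs. The time is polynomial in $\ell,K,s,1/\rho,1/\eta$ and $q$.*

*Proof.* For a prefix $p=(w_1,\dots,w_j)$, let $\Phi(p)$ be the displayed expectation conditional on $p$. Then $\Phi(\emptyset)\ge\rho$, $|\Phi|\le1$, and $\Phi(p)=\mathbf E_w\Phi(pw)$ for $j<K$. We can estimate Φ by sampling. Call a prefix of length below $K$ *flat* if

$$\Pr_w[\Phi(pw)\ge\rho/2]\ge1-\eta .$$

*A flat prefix gives a predictor.* We have

$$F(w)\Phi(pw)=\mathbf E\Big[h(p,w,w_{j+2},\dots,w_K)\prod_{i\ne j+1}F(w_i)\Big].$$

The product does not involve $w$. Draw polynomially many samples of $h$ and the suffix, and hard-wire them together with their products. By Hoeffding's inequality and a union bound, with high probability the empirical mean has error below $\rho/2$ for all $2^\ell$ inputs $w$. Its sign then equals $F(w)$ whenever $\Phi(pw)\ge\rho/2$. If $p$ is flat, this circuit has error at most η.

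*A prefix that is not flat can be improved.* Suppose $\Phi(p)\ge\rho$ and $p$ is not flat. The variable $X=\Phi(pw)-\Phi(p)$ has mean zero and is below $-\Phi(p)/2$ with probability more than η. Hence $\mathbf E\max(X,0)\ge\eta\Phi(p)/2$. Since $X\le1$,

$$\Pr[X\ge\eta\Phi(p)/4]\ge\eta\rho/4 .$$

Sample polynomially many $w$, estimate each $\Phi(pw)$ to within $\eta\rho/16$, and keep the best. With high probability it satisfies

$$\Phi(pw)\ge(1+\eta/4)\Phi(p)-\eta\rho/8\ge(1+\eta/8)\Phi(p).$$

Apply this step $K$ times, starting from the empty prefix. One of the first $K$ prefixes must be flat, since otherwise Φ would exceed 1. Build the predictor for each of them, estimate its error to within η using the oracle, and return the best. Its error is at most $3\eta$. Polynomial sample sizes keep the total failure probability below $2^{-q}$. □

*Proof of Theorem 4.2, (a) ⇒ (c).*

**Step 1: learning $f$ at one length.** Let $F=(-1)^f$ on length ℓ. Put $\eta=\ell^{-c}/3$, $K=8\ell/\eta$ and $\alpha=1^\ell$. A challenge is a pair $(\mathbf w,\sigma)$ with $\mathbf w=(w_1,\dots,w_K)$ and $\sigma\in\{\pm1\}$. Let $S_\alpha$ consist of the challenges with $\sigma=\prod_iF(w_i)$. This family is balanced, so Lemma 4.1 gives a test $D$.

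Let $p_j$ be the probability that $D$ accepts when the first $j$ challenges are uniform outside $S_\alpha$ and the rest are uniform. Then $p_0\ge2/N$ and $p_N=0$.

Choose $j$ uniformly from $\{1,\dots,N\}$. Using an oracle for $F$, draw the first $j-1$ challenges uniformly outside $S_\alpha$. Draw the last $N-j$ challenges and the coins of $D$ uniformly. With these choices fixed, vary position $j$ and define

$$h(\mathbf w)=\tfrac12\big[D(\dots,(\mathbf w,+1),\dots)-D(\dots,(\mathbf w,-1),\dots)\big].$$

Given $j$, a challenge outside $S_\alpha$ in position $j$ leads to acceptance with probability $p_j$. A uniform one does so with probability $p_{j-1}$, so one inside $S_\alpha$ does so with probability $2p_{j-1}-p_j$. Therefore

$$\mathbf E\Big[h(\mathbf w)\prod_iF(w_i)\Big]=\frac1N\sum_{j=1}^N(p_{j-1}-p_j)\ge\frac2{N^2}=:\rho .$$

Now $N$ is polynomial in ℓ, while $(1+\eta/8)^K\ge2^\ell$. So Lemma 4.3 applies for large ℓ and gives a circuit with error at most $\ell^{-c}$. Apply self-correction to this circuit, take the majority of $O(\ell+q)$ runs, and fix their coins at random. By a union bound, the result is correct on every input of length ℓ, except with probability $2^{1-q}$ overall.

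**Step 2: PSPACE = BPP.** To compute $f$ on length $L$, build exact circuits for lengths $1,\dots,L$ in order, with $q=L+3$. The finitely many small lengths are hard-wired. At length ℓ, answer the oracle queries of Step 1 by downward self-reduction, using the circuits already built.

Each new circuit contains answers to oracle queries but does not contain the earlier circuits. One polynomial in $L$ therefore bounds all their sizes. The total time is polynomial, and the failure probability is at most $L2^{-L-2}<1/3$.

**Step 3: BPP = ZPP.** Take a language in BPP and an algorithm $M(\alpha,r)$ for it that errs on at most a $2^{-|\alpha|-1}$ fraction of coin strings $r\in\{0,1\}^m$. Let $S_\alpha$ be the lexicographically first $2^{m-1}$ strings on which $M$ is correct. Membership can be decided by counting in polynomial space, so this family is balanced. Let $D$ be its test.

Draw $r_1,\dots,r_N$ uniformly. If $D$ accepts and all the answers $M(\alpha,r_i)$ agree, output that answer. Otherwise repeat. Acceptance implies that some $r_i$ lies in $S_\alpha$, so the output is never wrong. For all sufficiently long α, each attempt succeeds with probability at least $2/N-N2^{-|\alpha|-1}\ge1/N$. Shorter inputs are hard-wired. The expected time is polynomial, which proves (c).

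For an agent with a blueprint, Step 1 uses only one instance for each ℓ. Hard-wiring its blueprint into $D$ shows that $f$ has polynomial-size circuits, so PSPACE ⊆ P/poly. □

## 5 Methodology

We now construct agents that match the hardness result. They keep the all-or-nothing gate of the scalable RWYW in [3], and change how baseline hands are credited.

### 5.1 Algorithm Overview

**Algorithm 1** Gated exploitation with a credit rule

```
k ← ε
for t = 1, 2, ... do
  if k ≥ 2v then
    Play b and observe the hand z
    k ← k + u(z) − v
  else
    Play x and observe the hand z
    k ← k + credit(k, z)
end for
```

A credit rule, which may be randomized, is *admissible* if it never makes $k$ negative and its expectation against every $y$ is at most $u(x,y)-v$. A *spell* is a maximal run of baseline hands.

**Lemma 5.1.** *With an admissible credit, Algorithm 1 is ε-safe. Against a fixed $y$ with $g'=u(b,y)-v>0$, the expected number of spells is at most $1/g'$.*

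*Proof.* An exploit hand leaves $k\ge v$, so $k$ is never negative. Conditional on the past, any opponent uses some strategy $y$ in the current hand. The expected change in $k$ is then at most the expectation of $u_t-v$. After $T$ hands,

$$0\le\mathbf E\,k\le\varepsilon+\mathbf E\sum_{t\le T}(u_t-v).$$

For the second claim, let $Z_j$ be the sum of $j$ independent copies of $u-v$ under $(b,y)$. Reversing the order of the increments gives

$$\Pr[Z_1,\dots,Z_j>0]=\Pr\big[Z_j>\max_{0\le i<j}Z_i\big].$$

Each new record raises the maximum by at most 1. The sum of these probabilities over $j\le J$ is therefore at least $\mathbf E\max_{j\le J}Z_j\ge Jg'$. The probabilities decrease in $j$, so their limit is at least $g'$. Thus each run of exploit hands lasts forever with probability at least $g'$, and the number of spells is dominated by a geometric variable of mean $1/g'$. □

RWYW's credit $u(z)-v$ has the right expectation but can make $k$ negative. If there are no chance moves and $x$ is pure, every baseline hand pays at least $v$, and this credit is admissible. Randomness is therefore essential to the hardness in Sec. 4.

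### 5.2 Crediting Gifts in Full

Fix $x$. For an opponent information set $I$, let $\pi(I)$ be the probability of reaching $I$ when the opponent makes the moves that lead to it. When $\pi(I)>0$, let $V(I)$ be the least conditional expected payoff to which the opponent can hold $x$ from $I$. Let $Q(I,a)$ be the same quantity when it must begin with $a$. By perfect recall, neither depends on the opponent's earlier strategy.

If the opponent's decisions in hand $z$ are $(I_1,a_1),\dots,(I_d,a_d)$, define the *gift*

$$\gamma(z)=\sum_{j=1}^d\delta_j,\qquad \delta_j=Q(I_j,a_j)-V(I_j)\ge0 .$$

**Lemma 5.2.** *For every $y$, with $g=u(x,y)-v$, we have $\mathbf E\gamma=g$ and $\mathbf E\min(\gamma,1)\ge g/2$.*

*Proof.* Put $V(I_{d+1})=u(z)$. Then $Q(I_i,a_i)=\mathbf E[V(I_{i+1})\mid I_i,a_i]$. Each information set determines the opponent's earlier decisions, so the sum telescopes:

$$\mathbf E\Big[\sum_{i\ge j}\delta_i\ \Big|\ I_j,a_j\Big]=\mathbf E[u\mid I_j,a_j]-V(I_j)\le1 .$$

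Taking $j=1$ and using $\mathbf EV(I_1)=v$ gives $\mathbf E\gamma=g$. Next, $\gamma^2\le2\sum_j\delta_j\sum_{i\ge j}\delta_i$, so the display gives $\mathbf E\gamma^2\le2g$. Finally, $\min(\gamma,1)\ge\gamma-\gamma^2/4$. □

The lemma also explains why RWYWE is slow. Apply it to RWYWE's pessimistic opponent, who repeats the observed moves and best-responds elsewhere. It shows that RWYWE credits a baseline hand with $\sum_j\pi(I_j)\delta_j$. A mistake in a rare position is thus discounted twice: it is seldom observed, and when it is observed it is multiplied by $\pi(I_j)$.

**Theorem 5.3.** *With revealed hands, $\varepsilon=0$ and credit $\min(\gamma(z),1)$, Algorithm 1 is safe. Its delay is at most $6/(gg')$ against every fixed $y$ with $g=u(x,y)-v>0$ and $g'=u(b,y)-v>0$. The credit is computable exactly in space polynomial in $n$.*

*Proof.* The credit is admissible by Lemma 5.2. Within a spell, the credits are independent, nonnegative and have mean at least $g/2$. Their total is at most $2v+1\le3$. By Wald's identity, a spell lasts at most $6/g$ hands in expectation. Lemma 5.1 gives safety and the delay bound.

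For the space bound, put $W(I)=\pi(I)V(I)$ and $W(I,a)=\pi(I)Q(I,a)$, with value zero when $\pi(I)=0$. Then $W(I)=\min_aW(I,a)$, and $W(I,a)$ is the sum of $W$ over the next information sets. After the opponent's last move, it is the sum of $u(z)$ over consistent hands, weighted by the probabilities of the agent's and chance's moves.

These numbers, and $\pi(I)$, are dyadic with polynomially many bits. The recursion has depth at most $n$, so depth-first evaluation uses polynomial space. Finally, $\delta_j=(W(I_j,a_j)-W(I_j))/\pi(I_j)$. □

The safety and delay arguments apply to any finite game with perfect recall. In the Trap game of [3], rescaled to $[0,1]$, both $g$ and $g'$ are bounded away from zero once there are at least two private types. The delay is then bounded by a constant, whereas RWYWE needs a number of hands linear in the number of types.

### 5.3 Completing the Equivalence

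*Proof of Theorem 4.2, (c) ⇒ (b).* The credit of Theorem 5.3 is a rational of polynomial length computable in polynomial space. If PSPACE = ZPP, its bits can be computed without error in expected polynomial time. Stop the computation at twice its expected time bound, and credit zero if it has not finished.

This rule is admissible. It finishes with probability at least 1/2 on each hand, so its mean is at least $g/4$. The proof of Theorem 5.3 now gives delay at most $12/(gg')$. The bit length of $k$ is polynomial in $n+t$, so the agent is efficient. If PSPACE ⊆ P/poly, the blueprint stores a circuit for the credit instead.

*(b) ⇒ (a).* In the definition of an exploiter, $g\ge1/4$ and $g'\ge1/2$, so the delay is at most 96. In 100 hands the agent plays $b$ at least four times in expectation. Each such hand gains at least 1/4 over the baseline. □

## 6 Delay under a Small Shortfall

Theorem 4.2 gives a reason to relax exact safety. We now determine how the delay of an efficient agent depends on the shortfall it is allowed. Fix dyadic constants $0<v<\mu<1$, and write

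$$\kappa=\mathrm{kl}(\mu,v)=\mu\ln\frac\mu v+(1-\mu)\ln\frac{1-\mu}{1-v}.$$

**Theorem 6.1.** *Let $\varepsilon=\varepsilon(n)\in(0,v)$ be a rational computable in time polynomial in $n$. Consider instances of value $v$ and fixed opponents with $u(b,y)\ge u(x,y)\ge\mu$.*

*(a) On these instances, some efficient ε-safe agent, which knows μ and remembers only the payoffs of past hands, has delay at most*

$$\frac{\ln(1/\varepsilon)}\kappa+\frac{2\ln(2/v)}{\kappa(\mu-v)} .$$

*(b) If one-way permutations exist, there is a sequence of such instances and opponents on which every efficient ε-safe agent has, at all sufficiently large sizes, delay at least*

$$\frac{\ln(1/\varepsilon)}\kappa-\frac{1+\ln(1/v)}\kappa .$$

For (a), the agent credits only a fraction of each win or loss, in proportion to its budget. Bad luck then cannot exhaust the budget, while real gifts make it grow exponentially. For (b), we hide whether a lost hand was winnable, so that the payoff is the only evidence an efficient agent can use.

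### 6.1 Upper Bound

*Proof of (a).* Put $\beta=(\mu-v)/(v(1-v))$. Run Algorithm 1 with credit $\lambda(u-v)$, where $\lambda=\beta k$ if $k<v$ and $\lambda=\beta k/2$ if $v\le k<2v$.

We have $0\le\lambda\le\beta v<1$. Since $u(x,y)\ge v$ for every $y$, the expected credit is at most $u(x,y)-v$. A baseline hand multiplies $k$ by at least $1-\beta v>0$. The credit is therefore admissible, and the agent is ε-safe. Its arithmetic takes time polynomial in $n+t$.

By concavity, for $u\in[0,1]$,

$$\ln(1+\beta(u-v))\ge u\ln\frac\mu v+(1-u)\ln\frac{1-\mu}{1-v}.$$

Against the stated opponents, $\ln k$ thus has drift at least κ while $k<v$. Since $\ln(1+s/2)\ge\frac12\ln(1+s)$, it has drift at least $\kappa/2$ in every baseline hand. Its increments in these hands are bounded, and $k$ grows by a factor of at most $\mu/v$.

When $k$ first reaches $v$, it is at most 1. By optional stopping, this takes at most $\ln(1/\varepsilon)/\kappa$ hands in expectation. The rest of the first spell, and every later spell, starts with $k\ge v$ and keeps $k\le2$. Each therefore has expected length at most $2\ln(2/v)/\kappa$. By Lemma 5.1, there are at most $1/(\mu-v)$ spells in expectation. □

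### 6.2 Lower Bound

*Proof of (b).* Let φ be a one-way permutation on $\{0,1\}^\ell$. Call $(\varphi(s),r,\langle s,r\rangle\oplus i)$ a *seal* with *content* $i$ and *opening* $s$. A uniform string of length $2\ell+1$ is a seal with a unique opening and a uniform content. We can efficiently sample a uniform seal of either content together with its opening.

**The game.** Write $v=A/2^d$. The agent chooses Baseline or Gamble, and Gamble is as in Sec. 4.1. After Baseline, chance publicly draws $d$ uniform seals. Their contents spell an integer $J\in\{0,\dots,2^d-1\}$. The opponent concedes or submits openings. The payoff is 0 if it opens all the seals correctly and $J\ge A$, and is 1 otherwise. The value is $v$, and Baseline is optimal.

The optimal opponent $y^\circ$ punishes Gamble, opens the seals if $J\ge A$, and concedes otherwise. The weak opponent $y$ yields to Gamble. If $J\ge A$, it opens the seals with probability $(1-\mu)/(1-v)$, and in all other cases it concedes. Thus $u(x,y)=\mu$ and $u(b,y)=1$.

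Let $P$ and $P^\circ$ be the laws of a baseline hand against $y$ and $y^\circ$. Define a third law $P'$ by choosing payoff 1 with probability μ, and then drawing a hand from $P^\circ$ conditional on the chosen payoff. The likelihood ratio of $P'$ to $P^\circ$ depends only on the payoff, so $\mathrm{KL}(P'\Vert P^\circ)=\kappa$.

Feed the agent independent hands from one of these laws until it first gambles. Let τ be the number of hands it receives. Put $\Lambda=\ln(v/\varepsilon)$, and choose a polynomial $m=m(\ell)\ge4\Lambda^2/\kappa$.

**Change of measure.** Each gamble against $y^\circ$ loses $v$ relative to the value, and baseline hands gain nothing. Safety at horizon $m$ gives $P^\circ(\tau<m)\le\varepsilon/v$.

Put $\bar\tau=\mathbf E_{P'}\min(\tau,m)$, so that $P'(\tau<m)\ge1-\bar\tau/m$. By Wald's identity, the divergence between the two experiments stopped at $\min(\tau,m)$ is $\kappa\bar\tau$. Data processing and the inequality $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$ give

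$$\kappa\bar\tau\ge(1-\bar\tau/m)\Lambda-\ln2 .$$

If $\bar\tau\le\Lambda/\kappa$, then $\bar\tau\Lambda/m\le1/4$. In all cases, therefore, $\bar\tau\ge(\Lambda-0.95)/\kappa$.

**Indistinguishability.** The laws $P$ and $P'$ have the same payoff distribution, and they agree conditional on payoff 0. Conditional on payoff 1, both show a concession and $d$ unopened seals. Only the distribution of the contents differs.

Both laws can be sampled efficiently, up to exponentially small error, by drawing the contents first. In $m$ hands from either law, replace the unopened seals one at a time by fresh seals of content 0. Both laws lead to the same final distribution. There are at most $md$ replacements, so by the hard-core property and a hybrid argument, $m$ hands from $P$ are indistinguishable from $m$ hands from $P'$.

Apply this to the efficient test that runs the agent and accepts with probability $\min(\tau,m)/m$. It follows that $\mathbf E_P\min(\tau,m)=\bar\tau+o(1)$ as $\ell\to\infty$. The delay against $y$ is at least this expectation, and hence at least $(\Lambda-1)/\kappa$ for large ℓ. □

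On these same instances, the agent of Theorem 5.3 has constant delay and no shortfall. The $\ln(1/\varepsilon)$ term here is entirely a cost of limited computation.

## 7 Conclusion

Unless PSPACE = ZPP, no efficient agent is both exactly safe and an exploiter in all succinct games, even when it is handed the solution. This proves a form of the incompatibility suggested in [3] and identifies its cause. Revealed hands contain enough information for fast and safe exploitation, but certifying that even one mistake occurred is intractable. A very small relaxation removes the obstacle. For fixed $v$ and μ, an expected shortfall of $2^{-n}$ over the whole match allows a delay of $O(n)$ hands using realized payoffs alone.

These results have limitations. The lower bounds concern constructed games and do not establish hardness for poker. They use the standard definition of safety, which includes unbounded opponents. Our algorithms are safe or ε-safe against adaptive opponents, but their delay bounds assume a fixed opponent who already gives the baseline a surplus. We take the exploit and the exact value as given, and we have not evaluated the algorithms empirically.

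Two questions remain. One is whether the equivalence survives when safety is required only against efficient opponents. The other is which natural families of large games admit an efficiently computable lower bound on the gift that keeps a constant fraction of its capped mean. By the proof of Theorem 5.3, any nonnegative bound of this kind gives exact safety with a delay independent of the size of the game.
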